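\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\allowdisplaybreaks

\title{Exact convergence rates of scalar dynamical systems for optimization and the damping threshold $\alpha=2/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the system $\ddot x+a(t)\dot x+f'(x)=0$ with $a(t)=r/t^\alpha$ for strongly convex functions of one variable. With $A(t)=\int^t a$, Tabei--Tanaka (2026) proved the rate $\OO(\e^{-2A/3})$, whereas quadratic functions have the rate $\e^{-A}$. We ask for the exact rate on a given $f$. For $2/5<\alpha\le1$, we show that the area enclosed by the current energy level is always asymptotic to a positive multiple of $\e^{-A}$. This determines the rate for every $f$, and gives $\e^{-A}$ whenever $f'$ is Lipschitz. For $\alpha\le2/5$, the rate $\e^{-A}$ fails even for a generic strongly convex $\mathrm C^2$ function, and the worst case with Lipschitz $f'$ is $\exp(-A+\Theta(\int^t a^{5/2}))$. The results extend to general non-increasing damping.
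\end{abstract}

\section{Introduction}

Momentum methods for minimizing a function $f:\mathbb R^n\to\mathbb R$, with minimizer $x_*$ and minimum value $f_*$, are often studied through the ordinary differential equation
\begin{equation}\label{eq:ode}
\ddot x+a(t)\dot x+\nabla f(x)=0\qquad(t\ge t_0).
\end{equation}
The damping $a=r/t$ models Nesterov's accelerated gradient method (NAG) \cite{SBC}, and $a=r/t^\alpha$ with $0<\alpha<1$ gives a generalized NAG \cite{CLS}. We express convergence rates by
\[
A(t)=\int_{t_0}^t a(s)\dd s,\qquad B(t)=\int_{t_0}^t a(s)^{5/2}\dd s .
\]

For strongly convex $f$, Su--Boyd--Cand\`es \cite[\S4.3]{SBC} proved
\begin{equation}\label{eq:twothirds}
f(x(t))-f_*=\OO\bigl(\e^{-\frac23A(t)}\bigr)
\end{equation}
when $a=r/t$ and $r\ge3$. Tabei--Tanaka \cite{TT} recently obtained \eqref{eq:twothirds} for $a=r/t^\alpha$, improving their earlier exponent $\frac23-\epsilon$. Quadratic functions have the faster exact rate $\e^{-A(t)}$, as shown by Cabot--Engler--Gadat \cite[Proposition 3.4]{CEG}.

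Intermediate exponents follow from the flatness condition $\gamma(f-f_*)\le\langle\nabla f,x-x_*\rangle$ with $1\le\gamma\le2$. For $a=r/t$, Aujol--Dossal--Rondepierre \cite{ADR} derived from it the exponent $2\gamma/(\gamma+2)$, which is attained by $|x|^\gamma$; see \cite{SDR} for $a=r/t^\alpha$. A Lipschitz gradient guarantees some $\gamma>1$, but not $\gamma=2$, even for $n=1$. For small constant damping, Pasechnyuk-Vilensky--Tak\'a\v c \cite[Theorem 3.1]{PT} showed that $\frac23$ is optimal even for $\|x-x_*\|^2$ if the dimension and the condition number are unrestricted.

Neither \eqref{eq:twothirds} nor the quadratic rate distinguishes between values of $\alpha$. This suggests a question. \emph{Does each individual $f$ have an exact rate, free of any $\epsilon$, that is the same function of $A(t)$ for all $\alpha$?} In this paper we answer it for $n=1$. Such a rate exists in the range $2/5<\alpha\le1$, and it fails for every $\alpha\le 2/5$.

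From now on $n=1$ and $x_*=f_*=0$. The rate is described by the following quantities.

\begin{dfn}[Energy, action and drift]
For a non-constant solution of \eqref{eq:ode} and for $y>0$, we set
\begin{gather*}
E(t)=\tfrac12\dot x(t)^2+f(x(t)),\qquad
J(y)=\int_{\{f\le y\}}\sqrt{2(y-f(z))}\dd z,\\
D(t)=\log J(E(t))+A(t).
\end{gather*}
\end{dfn}

Thus $2J(y)$ is the area enclosed by the energy level $y$ in the phase plane. We have $f(x(t))\le E(t)$, with equality at the turning points, which occur at bounded intervals. Hence the rate of $E$ is the rate of the objective gap.

We prove that $D(t)$ converges for every strongly convex $f$ if $B(\infty)<\infty$, and that its worst-case growth is otherwise of order $B(t)$. For $a=r/t^\alpha$ and Lipschitz $f'$, the worst-case rate is therefore
\[
\begin{cases}
\e^{-A(t)} & (2/5<\alpha\le1),\\
t^{\Theta(1)}\,\e^{-A(t)} & (\alpha=2/5),\\
\exp\bigl(\Theta(t^{1-5\alpha/2})\bigr)\,\e^{-A(t)} & (0<\alpha<2/5),
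\end{cases}
\]
for every condition number larger than $1$. For $\alpha=1$, this closes in one variable the gap between $t^{-2r/3}$ and $t^{-r}$ noted in \cite[\S4.3]{SBC}.

The near constancy of $D$ is an instance of the classical adiabatic invariance of the action \cite{AKN}. The usual averaging theorem treats smooth systems over times of order $1/a$, whereas we need all times and have only convexity. Our main step identifies the drift with the accumulated error of the trapezoidal rule for the period function, with the turning energies as nodes. The lower bound modifies a potential in resonance with one trajectory. This idea goes back to Littlewood's work on forced oscillators \cite{Lit,Levi}, and we implement it by a fixed point argument.

\begin{dfn}[Function classes]
A differentiable function $f:\mathbb R\to\mathbb R$ is $\mu$-strongly convex, where $\mu>0$, if $f(x)-\frac\mu2x^2$ is convex. For $L>\mu$, let $\F$ be the set of such functions with $f(0)=f'(0)=0$ and $L$-Lipschitz $f'$.
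\end{dfn}

Throughout, $f$ is $\mu$-strongly convex and $x$ is a non-constant $\mathrm C^2$ solution. We assume $f\in\F$ only where stated.

\section{Dynamical system $\ddot x+a(t)\dot x+f'=0$}\label{sec:upper}

Let $a$ be continuous, positive and non-increasing, with $A(t)\to\infty$. We assume that $a_\infty:=\lim_{t\to\infty}a(t)<\bar a$, where $\bar a\le\sqrt\mu$ is a sufficiently small positive constant depending only on $\mu$. This holds automatically if $a(t)\to0$.

In Sections~\ref{sec:upper} and~\ref{sec:lower}, the positive constants $c,C$ and those in $\OO(\cdot)$ depend only on $\mu$, and also on $L$ where $f\in\F$ is used. Constants $C_*$ may depend on everything except $t$. We put $\vartheta=1/2$. If $f\in\F$, we may instead take $\vartheta=1$.

For a sign $\sigma$ and $y>0$, define $X_\sigma(y)>0$ by $f(\sigma X_\sigma(y))=y$. The function $X_\sigma$ is increasing, concave and $\mathrm C^1$, and $X_\sigma(y)\le\sqrt{2y/\mu}$. For $0\le z\le X=X_\sigma(y)$, let
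\[
v(z)=\sqrt{2(y-f(\sigma z))},\qquad S(z)=\int_z^Xv(z')\dd z',
\]
and define
\[
J_\sigma(y)=\int_0^Xv\dd z,\quad
P_\sigma(y)=\int_0^X\frac{\dd z}{v},\quad
Q_\sigma(y)=\int_0^X\frac Sv\dd z,\quad
p(y)=\frac{J(y)}y .
\]
Then $J=J_++J_-$, and $P_\sigma$ is the undamped travel time from the minimizer to a turning point.

\begin{lem}\label{lem:action}
\begin{enumerate}
\item[(i)] We have $J_\sigma'=P_\sigma$ and
\[
\tfrac23\sqrt{2y}\,X_\sigma\le J_\sigma\le\sqrt{2y}\,X_\sigma,\qquad
\tfrac12J_\sigma\le yP_\sigma\le\tfrac32J_\sigma,\qquad S\le p\,v^2 .
\]
In particular $p\le C$ and $|yp'|\le p/2$. If $f\in\F$, then $p\ge c$.
\item[(ii)] We have $Q_\sigma(y)\le y\,p(y)^2$, and $0\le Q_\sigma(y)-Q_\sigma(y')\le2p(y)^2(y-y')$ for $0<y'<y$.
\item[(iii)] For every $b>0$ there is a representation
\begin{equation}\label{eq:rep}
P_\sigma(y)=R(y)-\int\sqrt{(y-u)_+}\,\nu(\mathrm du)\qquad(b\le y\le4b),
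\end{equation}
where $b|R'|+b^2|R''|\le Cp(b)$ and $\nu$ is a positive measure of mass at most $Cp(b)b^{-1/2}$. Moreover, on $[b,4b]$,
\begin{equation}\label{eq:holder}
|P_\sigma(y)-P_\sigma(y')|\le Cp(b)\bigl(|y-y'|/b\bigr)^\vartheta .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Convexity gives $2y(1-z/X)\le v^2\le2y$. Integration yields the bounds on $J_\sigma$, together with $X/\sqrt{2y}\le P_\sigma\le2X/\sqrt{2y}$. Since $v$ decreases,
\[
S\le(X-z)v\le Xv^2/\sqrt{2y}\le p\,v^2 .
\]
The substitution $z=X_\sigma(u)$ gives the Abel integrals
\begin{equation}\label{eq:abel}
P_\sigma(y)=\int_0^y\frac{X_\sigma'(u)\dd u}{\sqrt{2(y-u)}},\qquad
J_\sigma(y)=\int_0^yX_\sigma'(u)\sqrt{2(y-u)}\dd u=\int_0^y\frac{X_\sigma(u)\dd u}{\sqrt{2(y-u)}} .
\end{equation}
Fubini's theorem shows that $J_\sigma(y)=\int_0^yP_\sigma$, and $P_\sigma$ is continuous by \eqref{eq:rep}, proved below. Since $X_\sigma(y)\ge\sqrt{2y/L}$ for $f\in\F$, we obtain (i).

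The first bound in (ii) follows from $S\le pv^2$. We also have
\[
Q_\sigma(y)=\iint_{0<u<u'<y}X_\sigma'(u)X_\sigma'(u')\sqrt{\frac{y-u'}{y-u}}\dd u\dd u',
\]
so $Q_\sigma$ is non-decreasing. Rescaling $u,u'$ by $y$ and using concavity, we see that $Q_\sigma(y)/y^2$ is non-increasing. Hence $Q_\sigma(y)-Q_\sigma(y')\le Q_\sigma(y)(1-(y'/y)^2)$, which proves (ii).

For (iii), split the integral for $P_\sigma$ at $b/2$ and integrate the upper part by parts. This gives \eqref{eq:rep} with
\[
R(y)=\int_0^{b/2}\frac{X_\sigma'(u)\dd u}{\sqrt{2(y-u)}}+X_\sigma'(b/2)\sqrt{2y-b},\qquad
\nu=-\sqrt2\dd X_\sigma'\ \text{ on }(b/2,\infty).
\]
The bounds on $R$ and $\nu$ follow from $X_\sigma(b)\le Cp(b)\sqrt b$ and $X_\sigma'(b/2)\le2X_\sigma(b)/b$. They imply \eqref{eq:holder} for $\vartheta=1/2$. If $f\in\F$, then $X_\sigma'$ is locally Lipschitz and $|X_\sigma''|\le L(X_\sigma')^3$ almost everywhere. Thus $\nu$ has density at most $Cp(b)b^{-3/2}$, which gives \eqref{eq:holder} for $\vartheta=1$.
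\end{proof}

We next divide the trajectory into swings. The energy satisfies
\begin{equation}\label{eq:energy}
-2aE\le\dot E=-a\dot x^2\le0,
\end{equation}
so it never vanishes. Let $\phi(t)$ be the continuous argument of $\dot x+\mathrm i\sqrt\mu\,x$ with $\phi(t_0)\in[-2\pi,0)$. Then
\begin{equation}\label{eq:phase}
\dot\phi=\sqrt\mu\,\frac{\dot x^2+xf'(x)+ax\dot x}{\dot x^2+\mu x^2}\ge\sqrt\mu-\frac a2,
\end{equation}
and $\dot\phi>0$ whenever $x\dot x=0$. Hence, for $k\ge0$, there are unique times $s_k<\tau_k<s_{k+1}$ with $\phi(s_k)=k\pi$ and $\phi(\tau_k)=(k+\frac12)\pi$. They are zeros of $x$ and $\dot x$, respectively, and $x$ has the sign $\sigma_k=(-1)^k$ on $(s_k,s_{k+1})$. Once $a\le\bar a$, \eqref{eq:phase} shows that the gaps $s_{k+1}-s_k$ are at most $C$, and at least $c$ if $f\in\F$. We write
\[
E_k=E(\tau_k),\quad a_k=a(s_k),\quad p_k=p(E_k),\quad \eps_k=a_kp_k,\quad d_k=(a_k-a_{k+3})p_k .
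\]
The sequence $E_k$ is strictly decreasing, and
\begin{equation}\label{eq:dk}
0\le d_k\le\eps_k\le Ca_k,\qquad\sum_{k\ge K}d_k\le Ca_K .
\end{equation}

\begin{lem}\label{lem:swing}
Suppose that $a_k\le\bar a$. With $\sigma=\sigma_k$ and $\omega_k=\eps_k^3+(a_k-a_{k+1})p_k$, we have
\begin{align}
E(s_k)&=E_k+a_kJ_\sigma(E_k)+a_k^2Q_\sigma(E_k)+\OO(E_k\omega_k),\label{eq:in}\\
E(s_{k+1})&=E_k-a_kJ_\sigma(E_k)+a_k^2Q_\sigma(E_k)+\OO(E_k\omega_k),\label{eq:out}\\
A(s_{k+1})-A(s_k)&=2a_kP_\sigma(E_k)+\OO(\omega_k).\label{eq:time}
\end{align}
\end{lem}

\begin{proof}
Take $y=E_k$ in the definitions of $X,v,S$. On each of $[s_k,\tau_k)$ and $(\tau_k,s_{k+1}]$, use $z=|x|\in[0,X)$ as the variable and write $|\dot x|=\rho(z)v(z)$. Upper signs refer to the first interval. By \eqref{eq:energy},
\begin{equation}\label{eq:rho}
E=E_k\pm\int_z^Xa\rho v\dd z',\qquad
\rho^2=1\pm\frac2{v^2}\int_z^Xa\rho v\dd z' .
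\end{equation}
Since $\rho v$ is bounded and $v^2\ge2y(X-z)/X$, the number $M=\sup\rho$ is finite. The bound $S\le p_kv^2$ gives $M^2\le1+2\eps_kM$, and then $\rho=1+\OO(\eps_k)$. Substituting this into \eqref{eq:rho}, we obtain
\[
\rho=1\pm a_k\frac S{v^2}+\OO(\zeta),\qquad
\frac1\rho=1\mp a_k\frac S{v^2}+\OO(\zeta),\qquad
\zeta=\eps_k^2+(a_k-a_{k+1})p_k .
\]
The first identity in \eqref{eq:rho} at $z=0$ now gives \eqref{eq:in} and \eqref{eq:out}. The increments of $A$ on the two intervals are
\[
\int_0^X\frac{a}{\rho v}\dd z=a_kP_\sigma(E_k)\mp a_k^2\int_0^X\frac S{v^3}\dd z+\OO(\omega_k).
\]
The last integral is at most $p_kP_\sigma(E_k)$, and it cancels in the sum. This proves \eqref{eq:time}.
\end{proof}

We denote the error of the trapezoidal rule on $[E_{k+2},E_k]$ by
\[
\mathcal T_k[\psi]=\frac{E_k-E_{k+2}}2\bigl(\psi(E_k)+\psi(E_{k+2})\bigr)-\int_{E_{k+2}}^{E_k}\psi(y)\dd y,
\]
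and set $\Delta_k=\mathcal T_k[P_{\sigma_k}]\big/J\bigl(\frac{E_k+E_{k+2}}2\bigr)$. The next lemma underlies both the upper and the lower bounds.

\begin{lem}\label{lem:drift}
Suppose that $a_K\le\bar a$. Then
\begin{equation}\label{eq:gap}
\tfrac12\eps_k-Cd_k\le1-E_{k+1}/E_k\le C\eps_k\qquad(k\ge K),
\end{equation}
and $E_k\to0$. For $N\ge K$ and $\tau_N\le t\le\tau_{N+1}$,
\begin{equation}\label{eq:drift}
D(t)-D(\tau_K)=\sum_{k=K}^{N-1}\bigl(\Delta_k+\OO(\eps_k^{2+\vartheta})\bigr)+\OO(a_K).
\end{equation}
\end{lem}

\begin{proof}
Fix $k\ge K$ and drop the index from $\sigma_k,\eps_k,d_k$. Put
\[
u_i=\frac{E_{k+i}}{E_k},\qquad j_\pm(u)=\frac{J_\pm(E_ku)}{J(E_k)},\qquad j=j_++j_-,\qquad q_\pm(u)=\frac{a_k^2Q_\pm(E_ku)}{E_k}.
\]
Since $\bar a$ is small, Lemma~\ref{lem:swing} gives $\frac12\le u_2<u_1<u_0=1$. Thus $p_{k+1}$ and $p_{k+2}$ are comparable to $p_k$. By Lemma~\ref{lem:action}, on $[\frac12,1]$ the functions $j_\pm$, $j_\pm'$, $1/j$ and the $\vartheta$-H\"older constants of $j_\pm'$ are $\OO(1)$. The functions $q_\pm$ and their Lipschitz constants are $\OO(\eps^2)$.

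Lemma~\ref{lem:swing} gives two expressions for each of $E(s_{k+1})$ and $E(s_{k+2})$. Equating them yields
\begin{align*}
u_0-u_1&=\eps\bigl(j_\sigma(u_0)+j_{-\sigma}(u_1)\bigr)+q_{-\sigma}(u_1)-q_\sigma(u_0)+\OO(\eps^3+d),\\
u_1-u_2&=\eps\bigl(j_{-\sigma}(u_1)+j_\sigma(u_2)\bigr)+q_\sigma(u_2)-q_{-\sigma}(u_1)+\OO(\eps^3+d).
\end{align*}
Both differences are $\OO(\eps)$. Since $j(1)=1$, both then equal $\eps+\OO(\eps^2+d)$, which proves \eqref{eq:gap}. By \eqref{eq:time} and $A(t)\to\infty$, we have $\sum\eps_k=\infty$. Hence \eqref{eq:dk} and \eqref{eq:gap} give $E_k\to0$.

Let $\bar u=(u_0+u_2)/2$. We have
\[
u_1=\bar u+\OO(\eps^2+d),\quad
j_\sigma(u_0)+j_\sigma(u_2)=2j_\sigma(\bar u)+\OO(\eps^{1+\vartheta}),\quad
q_\sigma(u_2)-q_\sigma(u_0)=\OO(\eps^3).
\]
Adding the two equations therefore gives
\begin{equation}\label{eq:step}
u_0-u_2=2\eps j(\bar u)+\OO(\eps^{2+\vartheta}+d).
\end{equation}
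On $[u_2,u_0]$, the function $j_\sigma'(u)\bigl(1/j(u)-1/j(\bar u)\bigr)$ is a constant multiple of $u-\bar u$ up to $\OO(\eps^{1+\vartheta})$. Its integral is thus $\OO(\eps^{2+\vartheta})$. Using this and \eqref{eq:step}, we find
\begin{align*}
a_kP_\sigma(E_k)+a_{k+2}P_\sigma(E_{k+2})
&=\eps\bigl(j_\sigma'(u_0)+j_\sigma'(u_2)\bigr)+\OO(d)\\
&=\frac{u_0-u_2}{2j(\bar u)}\bigl(j_\sigma'(u_0)+j_\sigma'(u_2)\bigr)+\OO(\eps^{2+\vartheta}+d)\\
&=\Delta_k+\int_{E_{k+2}}^{E_k}\frac{P_\sigma}J\dd y+\OO(\eps^{2+\vartheta}+d).
\end{align*}

Now sum over $K\le k<N$. By \eqref{eq:time}, the left-hand sides add up to $A(s_N)-A(s_K)+\OO(a_K+\sum\eps_k^3)$. For each sign $\sigma$, the intervals $[E_{k+2},E_k]$ with $\sigma_k=\sigma$ tile $[E_N,E_K]$, up to the end pieces $[E_{K+1},E_K]$ and $[E_{N+1},E_N]$. These pieces contribute $\OO(a_K)$ by \eqref{eq:gap}. Since $P_++P_-=J'$, the integrals add up to $\log J(E_K)-\log J(E_N)+\OO(a_K)$. Finally, $A(\tau_K)-A(s_K)$, $A(t)-A(s_N)$ and $\log J(E_N)-\log J(E(t))$ are all $\OO(a_K)$. This proves \eqref{eq:drift}.
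\end{proof}

For large integers $m$, define $T_m$ by $E(T_m)=2^{-m}$, and let
\[
\mathcal B_m=\{k:2^{-m-1}<E_k\le2^{-m}\},\qquad\eta_m=a(T_{m-1})\,p(2^{-m}).
\]

\begin{lem}\label{lem:block}
For all sufficiently large $m$,
\[
\sum_{k\in\mathcal B_m}\bigl(|\Delta_k|+\eps_k^{5/2}\bigr)\le C\eta_m^{3/2},\qquad
\eta_m^{3/2}\le C\bigl(B(T_{m-1})-B(T_{m-2})\bigr).
\]
\end{lem}

\begin{proof}
For $k\in\mathcal B_m$, \eqref{eq:in} gives $E(s_k)\le2E_k$. Hence $s_k\ge T_{m-1}$ and $\eps_k\le C\eta_m$. By \eqref{eq:dk} and \eqref{eq:gap}, $\sum_{\mathcal B_m}\eps_k\le C$. Therefore $\sum_{\mathcal B_m}\eps_k^{5/2}\le C\eta_m^{3/2}$.

Fix $\sigma$ and put $b=2^{-m-2}$. The intervals $I_k=[E_{k+2},E_k]$ with $k\in\mathcal B_m$ and $\sigma_k=\sigma$ lie in $[b,4b]$. They have disjoint interiors and lengths at most $h=C\eta_mb$. We use the standard bound
\[
|\mathcal T_k[\psi]|\le\frac{h^2}8\int_{I_k}|\psi''|\dd y .
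\]
For $R$ in \eqref{eq:rep}, it gives $\sum_k|\mathcal T_k[R]|\le Cp(b)h^2/b$.

Next let $\psi_u(y)=\sqrt{(y-u)_+}$. By the same bound, the intervals contained in $[u+h,\infty)$ contribute at most $h^{3/2}/16$ to $\sum_k|\mathcal T_k[\psi_u]|$. Every other interval with a non-zero contribution lies in $[u-h,u+2h]$, where $0\le\psi_u\le\sqrt{2h}$. Hence $\sum_k|\mathcal T_k[\psi_u]|\le5h^{3/2}$ for every $u$. Integrating against $\nu$, we obtain
\[
\sum_k|\mathcal T_k[P_\sigma]|\le Cp(b)\bigl(h^2b^{-1}+h^{3/2}b^{-1/2}\bigr)\le CJ(b)\,\eta_m^{3/2}.
\]
This proves the first inequality.

By \eqref{eq:energy}, $A(T_{m-1})-A(T_{m-2})\ge\frac12\log2$. Since $a$ is non-increasing and $p\le C$, the second inequality follows.
\end{proof}

\begin{thm}\label{thm:upper}
For every $\mu$-strongly convex $f$ and every non-constant solution of \eqref{eq:ode},
\[
|D(t)|\le CB(t)+C_*,
\]
where $C$ depends only on $\mu$. If $B(\infty)<\infty$, then $\e^{A(t)}J(E(t))$ converges to a positive finite limit.
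\end{thm}

\begin{proof}
Let $K$ be large, and define $m(K)$ by $K\in\mathcal B_{m(K)}$. Lemma~\ref{lem:drift} with $\vartheta=1/2$ and Lemma~\ref{lem:block} give, for $t\ge\tau_K$,
\begin{equation}\label{eq:sum}
|D(t)-D(\tau_K)|\le Ca_K+C\sum_{m\ge m(K),\ T_m\le t}\eta_m^{3/2}.
\end{equation}
The sum is at most $C(B(t)-B(T_{m(K)-2}))$, which proves the bound. If $B(\infty)<\infty$, then $a_K\to0$, and the right-hand side of \eqref{eq:sum} tends to $0$ as $K\to\infty$, uniformly in $t$. Hence $D(t)$ converges.
\end{proof}

\begin{cor}\label{cor:rates}
\begin{enumerate}
\item[(i)] We have $x(t)^2\le C_*\e^{-A(t)+CB(t)}$.
\item[(ii)] If $f\in\F$, then $|\log E(t)+A(t)|\le CB(t)+C_*$.
\item[(iii)] If $a_\infty=0$, then $E(t)=\mathrm o(\e^{-\frac23A(t)})$.
\end{enumerate}
\end{cor}

\begin{proof}
Lemma~\ref{lem:action}(i) gives $X_\sigma(y)^2\le X_\sigma(y)\sqrt{2y/\mu}\le CJ(y)$. It also gives $cy\le J(y)\le Cy$ for $f\in\F$. Thus (i) and (ii) follow from Theorem~\ref{thm:upper}.

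By the same lemma, $J(y)/y^{3/2}$ is non-increasing. It tends to infinity as $y\to0$, because $f'(0)=0$ implies $X_\sigma(y)/y\to\infty$. Put $\Lambda=J(E(t))/E(t)^{3/2}$. If $T_m\le t$, then $p(2^{-m})\le2^{-m/2}\Lambda$. Hence the terms of \eqref{eq:sum} with $m>2\log_2\Lambda$ have a bounded sum. The others add up to $\mathrm o(\log\Lambda)$, since $\eta_m\to0$. Therefore $D=\mathrm o(\log\Lambda)$ and $E^{3/2}\e^A=\e^D/\Lambda\to0$.
\end{proof}

\section{Dynamical system with a resonant objective}\label{sec:lower}

We keep the assumptions on $a$ and show that the term $B(t)$ is necessary. To this end, we place a small bump between each pair of consecutive turning levels, so that all late errors $\Delta_k$ are positive. The turning levels depend on the bumps, which leads to a fixed point problem.

\begin{lem}\label{lem:resonance}
Let $f_0\in\F\cap\mathrm C^2$ satisfy $\mu<\inf f_0''\le\sup f_0''<L$, and suppose that $f_0(x)=\lambda x^2/2$ on $\{f_0\le y_0\}$ for some $y_0>0$. Let $\kappa_0>0$ be sufficiently small in terms of $f_0,\mu,L$, and let $\kappa:[t_0,\infty)\to(0,\kappa_0]$ be continuous and non-increasing. Fix initial data $(x(t_0),\dot x(t_0))\ne(0,0)$. Then there is $f\in\F$ with $\|f''-f_0''\|_{L^\infty}\le C\kappa_0$ whose solution satisfies
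\begin{equation}\label{eq:lower}
D(t)\ge\int_{t_0}^t\bigl(c\,\kappa\,a^{5/2}-Ca^3\bigr)\dd s-C_* .
\end{equation}
If $\kappa(t)\to0$, then $f\in\mathrm C^2$.
\end{lem}

\begin{proof}
\emph{Construction.} Fix a smooth function $\beta\ge0$ with compact support in $(0,1)$ and $\int\beta=1$. For $g\in\F$, let $\tau_k,E_k$ belong to the solution with objective $g$ and the given initial data. Put $l_k=E_k-E_{k+1}$ and
\[
W(y)=\sum_{k\ge0}\kappa(\tau_k)\Bigl(1-\frac{E_k}{y_0}\Bigr)_+\frac{l_k^2}{E_k^{3/2}}\;\beta\Bigl(\frac{y-E_{k+1}}{l_k}\Bigr).
\]
Since $E_k\downarrow0$, the function $W\ge0$ is smooth on $(0,\infty)$ and $W(0+)=0$. It vanishes near $y_0$ and near every $E_k$. Moreover,
\[
|W'(y)|\le C\kappa(\tau_k)y^{-1/2},\qquad|W''(y)|\le C\kappa(\tau_k)y^{-3/2}\qquad(E_{k+1}\le y\le E_k).
\]
Let $\Phi(g)$ agree with $f_0$ on $\{f_0\ge y_0\}$, and let its inverse branches below the level $y_0$ be
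\[
X_\pm(y)=\sqrt{2/\lambda}\,\bigl(\sqrt y-W(y)\bigr).
\]
At a level $y\le y_0$ in $[E_{k+1},E_k]$, its second derivative is
\[
-X_\pm''/(X_\pm')^3=\lambda\bigl(1+\OO(\kappa(\tau_k))\bigr).
\]
Its first derivative $\pm1/X_\pm'$ tends to $0$ at the origin. Thus $\|\Phi(g)''-f_0''\|_{L^\infty}\le C\kappa_0$, and $\Phi(g)\in\F$ for small $\kappa_0$. If $\kappa(t)\to0$, then $\Phi(g)''$ tends to $\lambda$ at the origin, so $\Phi(g)\in\mathrm C^2$.

\emph{Fixed point.} The set $\F$ is convex and compact in $\mathrm C^1(\mathbb R)$ with the topology of locally uniform convergence. Suppose that $g_i\to g$ in $\F$. By Gronwall's inequality, the solutions converge locally in $\mathrm C^1$. The angle $\phi$ crosses each level $(k+\frac12)\pi$ once and transversally, so every $\tau_k$ and every $E_k$ converges.

For fixed $y>0$, only a bounded number of indices $k$ matter in $W(y)$ when $i$ is large. Hence the inverse branches of $\Phi(g_i)$ converge pointwise to those of $\Phi(g)$. Every limit point of $\Phi(g_i)$ in $\F$ therefore equals $\Phi(g)$, and $\Phi$ is continuous. By the Schauder--Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point. We take $f=\Phi(f)$.

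\emph{Sign of the drift.} Let $k$ be so large that $E_k\le y_0/2$ and $a_k\le\bar a$. By \eqref{eq:abel}, and because $W$ vanishes near each $E_i$, we have for $y\le y_0$ and $i\ge k$
\[
\sqrt\lambda\,J_\sigma(y)=\frac\pi2y-\int_0^y\frac{W(u)\dd u}{(y-u)^{1/2}},\qquad
\sqrt\lambda\,P_\sigma(E_i)=\frac\pi2+\frac12\int_0^{E_i}\frac{W(u)\dd u}{(E_i-u)^{3/2}} .
\]
Since $J_\sigma'=P_\sigma$, it follows that $\sqrt\lambda\,\mathcal T_k[P_\sigma]=\int_0^{E_k}W(u)G_k(u)\dd u$, where
\[
G_k(u)=\begin{cases}
\mathcal T_k\bigl[\tfrac12(\,\cdot-u)^{-3/2}\bigr]&(u<E_{k+2}),\\[1mm]
\tfrac14(E_k-E_{k+2})(E_k-u)^{-3/2}+(E_k-u)^{-1/2}&(E_{k+2}<u<E_k).
\end{cases}
\]
The trapezoidal rule overestimates the integral of a convex function, so $G_k\ge0$. On $(E_{k+1},E_k)$ we have $G_k\ge l_k^{-1/2}$. Keeping only this interval and using $J(y)\le Cy$, we get
\[
\Delta_k\ge c\,\kappa(\tau_k)\,(l_k/E_k)^{5/2}.
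\]
By \eqref{eq:gap} and $p\ge c$, this implies $\Delta_k\ge c\,\kappa(\tau_k)a_k^{5/2}-Cd_k$.

We insert this into \eqref{eq:drift} with $\vartheta=1$, and use \eqref{eq:dk}. The functions $\kappa a^{5/2}$ and $a^3$ are non-increasing, and $c\le s_{k+1}-s_k\le C$. Comparing the sums with integrals gives \eqref{eq:lower}.
\end{proof}

\begin{thm}\label{thm:lower}
Let $0<\mu<L$, and let $a_\infty$ be zero or sufficiently small in terms of $\mu$ and $L$. For any non-zero initial data, there is $f\in\F$ whose solution satisfies
\[
\log E(t)\ge-A(t)+cB(t)-C_*\qquad(t\ge t_0),
\]
where $c>0$ depends only on $\mu$ and $L$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:resonance} with $f_0=(\mu+L)x^2/4$, $y_0=1$ and $\kappa\equiv\kappa_0$. If $a_\infty$ is small, then $Ca^3\le\frac12c\kappa_0a^{5/2}$ for large $t$. The claim follows from \eqref{eq:lower} and $J(y)\le Cy$.
\end{proof}

Although this objective is tuned to one trajectory, the failure of the rate $\e^{-A}$ is typical in the sense of Baire. Let $\mathcal G=\F\cap\mathrm C^2$, with the complete metric $\sup|f''-g''|$.

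\begin{thm}\label{thm:generic}
Suppose that $a_\infty=0$ and $B(\infty)=\infty$. Then there is a dense $G_\delta$ subset of $\mathcal G$ such that each of its members $f$ satisfies
\begin{equation}\label{eq:unbounded}
\limsup_{t\to\infty}\e^{A(t)}f(x(t))=\infty
\end{equation}
for a dense $G_\delta$ set of initial data in $\mathbb R^2$.
\end{thm}

\begin{proof}
For each $M$, the condition $\sup_t\e^{A(t)}f(x(t))>M$ is open in $f$ and in the initial data. Hence \eqref{eq:unbounded} is a $G_\delta$ condition in each of them.

Fix non-zero initial data. The functions $f_0$ allowed in Lemma~\ref{lem:resonance} are dense in $\mathcal G$: move the second derivative slightly towards $(\mu+L)/2$ and make it constant near $0$. Apply the lemma with
\[
\kappa=\kappa_0\min\bigl\{1,\ a^{1/4}+(1+B)^{-1}\bigr\}.
\]
Then $\kappa\to0$, $a^3=\mathrm o(\kappa a^{5/2})$, and $\int_{t_0}^t\kappa a^{5/2}\dd s\ge\kappa_0\log(1+B(t))\to\infty$. We obtain $f\in\mathcal G$ within $C\kappa_0$ of $f_0$ with $D(t)\to\infty$. Since $f(x(\tau_k))=E_k\ge cJ(E_k)$, it satisfies \eqref{eq:unbounded}.

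As $\kappa_0$ is arbitrarily small, \eqref{eq:unbounded} holds on a dense $G_\delta$ subset of $\mathcal G$. We intersect these subsets over a countable dense set of non-zero initial data and apply Baire's theorem.
\end{proof}

\section{Dynamical system $\ddot x+\frac r{t^\alpha}\dot x+f'=0$}

We return to the systems of \cite{TT}, with $r>0$, $0<\alpha\le1$ and $t_0>0$. Up to an additive constant, $A(t)$ equals $\frac r{1-\alpha}t^{1-\alpha}$ for $\alpha<1$ and $r\log t$ for $\alpha=1$. The function $B$ is bounded exactly when $\alpha>2/5$. Otherwise,
\[
B(t)\sim r^{5/2}\log t\quad(\alpha=2/5),\qquad
B(t)\sim\frac{r^{5/2}}{1-5\alpha/2}\,t^{1-5\alpha/2}\quad(\alpha<2/5).
\]
For every $\alpha$, Corollary~\ref{cor:rates}(iii) improves the $\OO$ in \eqref{eq:twothirds} to $\mathrm o$ for differentiable functions of one variable. The exact rates are as follows.

\begin{thm}\label{thm:main}
Let $a(t)=r/t^\alpha$ and $0<\mu<L$.
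\begin{enumerate}
\item[(i)] Let $2/5<\alpha\le1$. For every $\mu$-strongly convex $f$ and every non-constant solution, $\e^{A(t)}J(E(t))$ has a positive finite limit, and $x(t)^2=\OO(\e^{-A(t)})$. If $f\in\F$, then
\[
0<\limsup_{t\to\infty}\e^{A(t)}f(x(t))<\infty .
\]
\item[(ii)] Let $0<\alpha\le2/5$. There are constants $C=C(\mu)$ and $c=c(\mu,L)>0$ with the following properties. Every solution for every $f\in\F$ satisfies
\[
f(x(t))=\OO\bigl(\e^{-A(t)+CB(t)}\bigr).
\]
For some $f\in\F$, the solution starting from rest at $x=1$ satisfies
\[
\limsup_{t\to\infty}\e^{A(t)-cB(t)}f(x(t))>0 .
\]
Moreover, \eqref{eq:unbounded} holds for generic $f\in\mathcal G$ and generic initial data.
\end{enumerate}
\end{thm}

\begin{proof}
Recall that $f(x(t))\le E(t)$, with equality at the times $\tau_k\to\infty$. Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates} give (i) and the upper bound in (ii). Theorems~\ref{thm:lower} and~\ref{thm:generic} give the remaining claims.
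\end{proof}

\begin{rem}
By Lemma~\ref{lem:action}(i), $J(y)$ is comparable to $\sqrt y$ times the length of $\{f\le y\}$. If $f\asymp|x|^\gamma$ near $0$ with $1<\gamma\le2$, Theorem~\ref{thm:main}(i) gives $E\asymp\exp(-\frac{2\gamma}{\gamma+2}A)$. Thus the exponent of \cite{ADR} holds here as a two-sided estimate, without the flatness condition.
\end{rem}

\begin{rem}
The regularity $\mathrm C^2$ in Theorem~\ref{thm:main}(ii) cannot be raised to $\mathrm C^{2,\delta}$. Suppose that $\alpha<1$ and $f'(x)=\lambda x+\OO(|x|^{1+\delta})$ with $\delta>0$. By \eqref{eq:twothirds}, $f'(x(t))=(\lambda+g(t))x(t)$ with $g$ integrable. The function $\xi=\e^{A/2}x$ solves
\[
\ddot\xi+\bigl(\lambda-\tfrac14a^2-\tfrac12\dot a+g\bigr)\xi=0 .
\]
Apart from $g$, the coefficient has bounded variation and a positive limit. Gronwall's inequality for the energy of this equation shows that $\xi$ is bounded, so $f(x(t))=\OO(\e^{-A(t)})$.
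\end{rem}

\begin{rem}
Sections~\ref{sec:upper} and~\ref{sec:lower} also cover $\alpha=0$ with small $r$, which is the heavy ball system. By Corollary~\ref{cor:rates} and Theorem~\ref{thm:lower}, the infimum of
\[
\liminf_{t\to\infty}\bigl(-t^{-1}\log x(t)^2\bigr)
\]
over objectives and solutions is $r-\Theta(r^{5/2})$ as $r\to0$. This holds both for $\F$ and for all $\mu$-strongly convex functions of one variable. The corresponding value is $r$ for quadratic functions, and $2r/3$ for strongly convex functions in unrestricted dimension \cite{PT}.
\end{rem}

\section{Conclusion}

We expressed the drift of the action as a sum of quadrature errors and estimated this sum from both sides. For non-increasing vanishing damping with $\int a=\infty$, the law $J(E(t))\asymp\e^{-A(t)}$ holds for all strongly convex functions of one variable if and only if $\int a^{5/2}<\infty$. For the generalized NAG, this is the condition $\alpha>2/5$.

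The slow examples extend to every dimension by adding a quadratic function of the remaining variables. The upper bounds apply coordinatewise to separable objectives, and to radial objectives with a start from rest. We do not claim them for general $f$ with $n\ge2$, where the examples of \cite{PT} indicate a different behavior. Two questions remain in one variable: the best coefficient of $B(t)$ in terms of $\mu$ and $L$, and whether the slow solutions for $0<\alpha\le2/5$ can fill a set of initial data of positive measure.

\end{document}
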